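# Altitude Scheduling Is Hard: Lower Bounds for Minimizing UAV Energy Along a Line

Claude

*Autonomous unpublished manuscript*

***Abstract*—An uncrewed aerial vehicle (UAV) that collects data from ground nodes (GNs) along a line can save energy by scheduling its altitude and speed. For $n$ GNs served in location order, Huang et al. proposed the ASSUME algorithm, which divides the altitude range into $K$ steps and has a stated running time of $O(n^4K)$. This paper asks whether the grid can be removed or searched much faster, for a route of prescribed length. First, we prove that the problem with continuous altitudes is weakly NP-hard. This holds for the standard line-of-sight channel model in each of its four usual environments, with the power curve, climbing cost and altitude limits fixed to the values of Huang et al. We then prove two bounds under the Strong Exponential Time Hypothesis, with the maximum altitude and the grid step given in the input. For any $\gamma,\varepsilon>0$, no exact algorithm solves the grid problem in time $O(n^{1+\gamma-\varepsilon})$ when $K\le n^\gamma$. In the four environments, even an algorithm that may leave the grid cannot always match the grid optimum in time $K^{1-\varepsilon}$ times a polynomial in the input length. Thus the linear dependence of ASSUME on $K$ cannot be improved by a polynomial factor. The bounds concern exact and high-precision optimization.**

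***Index Terms*—Uncrewed aerial vehicle, altitude scheduling, speed scheduling, NP-hardness, fine-grained complexity.**

## I. Introduction

UAVs are used to collect data from sensors along power lines, pipelines and rivers, and flight energy limits such missions. Huang, Shan, Luo, Xiong and Wu [1] formulated this task as the UAV altitude-speed scheduling and GN transmission switching (UASS-GTS) problem. Each GN can be heard inside a balloon-shaped region given by the channel model of [2]. The UAV flies forward, serves the GNs in order, and pays both for its speed and for its altitude changes.

At a fixed altitude, the problem is solved in $O(n^2)$ steps [1], [3]. For variable altitudes, ASSUME fixes a granularity $\delta$ and fills a table with about $nK$ cells, where $K=(H_{\max}-H_{\min})/\delta$. This is a pseudo-polynomial method, since $K$ can be exponential in the input length. Coarse-to-fine discretization is suggested in [1] to reduce the search. One might hope that such refinement finds the optimum with only logarithmic dependence on $K$, or that a geometric algorithm needs no grid at all.

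We show that neither is possible under standard complexity assumptions. A proof faces three challenges.

1) The route is a line and the service order is prescribed, so there is no routing or sequencing decision to encode.
2) A reduction cannot design the communication regions. All of them are scaled copies of one smooth balloon.
3) The power curve is convex and fixed, and so is the cost of climbing.

Our approach is to place GNs with long uploads between small groups of GNs with short uploads. Each long upload puts a nearly constant price on horizontal distance, and the small groups convert these prices into costs on altitude. We then cancel all first-order costs, so that the slight non-convexity of the balloon decides the optimum. The contributions are as follows.

- We prove that UASS-GTS is NP-hard whenever the balloon's radius is increasing and has positive second derivative at some altitude (Theorem 1). The channel model of [2] has this property in all four standard environments.
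- For the same balloons, we prove under the Strong Exponential Time Hypothesis (SETH) that the exponent of $K$ cannot be reduced, even by algorithms that use altitudes off the grid (Theorem 2).
- For every balloon shape in a class that also includes convex ones, we prove that the grid problem is NP-hard and needs $(nK)^{1-o(1)}$ time under SETH (Theorem 3). This is essentially the size of the ASSUME table.

Theorems 2 and 3 take $H_{\max}$ and $\delta$ as part of the input.

Section II reviews related work, and Section III gives the model. Section IV develops the basic gadgets. Sections V and VI treat continuous and discretized altitudes. Section VII discusses limitations, and Section VIII concludes.

## II. Related Work

Table I compares our results with the known bounds.

**TABLE I. Complexity of UASS-GTS**

| Altitudes | Earlier work | This paper (channel model of [2], standard environments) |
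|---|---|---|
| Fixed | $O(n^2)$ [1], [3] | – |
| Continuous | Handled by discretization [1] | NP-hard |
| Grid with $K$ steps | $O(n^4K)$, stated in [1] | NP-hard; $(nK)^{1-o(1)}$ time needed under SETH |

### A. Energy-Efficient Data Collection

The fixed-altitude algorithm of [1], [3] builds on the rate-control method of Zafer and Modiano [4]. Zeng, Xu and Zhang [5] also optimize the route, which brings in the traveling salesman problem. That source of hardness is absent here. We know of no earlier hardness result for the fixed-order problem of [1].

### B. Non-Convex Problems on Chains

The closest geometric analogue is due to Dror et al. [6]: visiting polygons in a prescribed order by a shortest path is tractable for convex polygons and NP-hard for non-convex ones. Their reduction designs the polygons. Del Pia and Khajavirad [7] prove that box-constrained quadratic programming is strongly NP-hard at treewidth two, with freely chosen coefficients.

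Our Lemma 5 combines two classical ideas: the encoding of Partition by folding, from Hopcroft, Joseph and Whitesides [8], and the use of concave quadratic penalties, from Sahni [9]. The new step is to realize such a program with one given balloon and one given power curve.

### C. Lower Bounds for Pseudo-Polynomial Algorithms

SETH [10] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $V$ variables cannot be solved in time $O(2^{(1-\varepsilon)V})$. We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay.

*Fact 1 ([11]):* Under SETH, there is no $\varepsilon>0$ for which Subset Sum with $N$ positive integers and target $t$ can be solved in time $t^{1-\varepsilon}2^{o(N)}$.

They also prove a bound of the same product form as our Theorem 3 for bicriteria paths. Integer programming is NP-hard with two variables per inequality [12] and with path-like constraints [13]. Our Lemma 7 uses the Chinese remainder encoding of Stockmeyer and Meyer [14] and the variable-splitting argument of Williams [15].

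## III. System Model and Problem Formulation

### A. Flight Energy Model

Flying at speed $v\in[0,v_{\max}]$ takes power $p(v)$. We let $p$ be any fixed rational polynomial with $p>0$ and $p''>0$ on this interval. Changing altitude costs a fixed $\eta>0$ per meter. The constants $v_{\max}$, $\eta$ and $H_{\min}>0$ are rational. The setting of [1] is
$$p(v)=0.07v^3+0.0391v^2-13.196v+390.95,$$
with $\eta=389.15$ J/m, $H_{\min}=50$ m and $H_{\max}=150$ m.

Let $v^*$ minimize $p(v)/v$, and put $e^*=p(v^*)/v^*$. Define the *excess power*
$$q(v)=p(v)-e^*v\quad(0\le v\le v^*),\qquad q(v)=0\quad(v>v^*).$$
This function is convex and nonincreasing. On $[0,v^*)$, the function $-q'$ is positive and strictly decreasing.

### B. Communication Model

A GN of *size* $k$ can be heard at altitude $h\le k$ within horizontal distance $r(h)=kR(h/k)$. The function $R$ is common to all GNs.

*Definition 1 (Profile):* A *profile* is a continuous function $R$ on $[0,1]$ with the following properties.

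- $R$ is positive on $[0,1)$, analytic on $(0,1)$, and $R(1)=0$.
- $R(\xi)/\xi$ is strictly decreasing.
- $R'$ is bounded above, positive somewhere, and negative near $1$.
- On each fixed compact subinterval of $(0,1)$, the values of $R,R',R''$ can be computed in time polynomial in the number of bits required.

The profile is *flared* if $R'(\xi_p)>0$ and $R''(\xi_p)>0$ for some $\xi_p$, which we may take rational.

In the channel model of [2], adopted in [1], the line-of-sight probability at elevation angle $\theta\in[0,\pi/2]$ is
$$P(\theta)=\bigl(1+a\,e^{-b(180\theta/\pi-a)}\bigr)^{-1},\qquad a,b>0.$$
(Equation (1) of [1] prints the angle as $\arctan(r/h)$. We use the elevation angle, as in [2].) The path loss at distance $d$ is $20\log_{10}d-\Delta P(\theta)$ plus a constant, where $\Delta=\mu_{NLoS}-\mu_{LoS}>0$. Each GN has its own path-loss threshold.

*Lemma 1:* The regions of this model are scaled copies of one profile. The profile is flared in the four environments of Table II.

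*Proof:* Let $\chi=\Delta\ln(10)/20$. The boundary of a region is $d=k\,e^{\chi(P(\theta)-P(\pi/2))}$, where the threshold determines $k$. Put $\xi=(d/k)\sin\theta$ and $R=(d/k)\cos\theta$. Then $d\xi/d\theta>0$, so $R$ is an analytic function of $\xi$ that can be evaluated by bisection. Also $R/\xi=\cot\theta$.

Let $\beta=180b/\pi$ and $\omega=\chi P'=\chi\beta P(1-P)$. Differentiation gives
$$R'=\tan\psi,\qquad \psi=\arctan\omega-\theta,\qquad \frac{d\psi}{d\theta}=\frac{\beta(1-2P)\omega}{1+\omega^2}-1.$$
Hence $R'\le\omega$ is bounded above. It is positive near $\theta=0$ and negative near $\theta=\pi/2$. So $R$ is a profile, and it is flared if $\psi$ and $d\psi/d\theta$ are both positive at some angle. Table II evaluates them where $P=1/20$, that is, at $a-\ln(19/a)/b$ degrees. □

**TABLE II. A Flared Point in Each Standard Environment [2], [16]**

| Environment | $a$ | $b$ | $\Delta$ (dB) | $\theta$ | $\omega$ | $\psi$ | $d\psi/d\theta$ |
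|---|---|---|---|---|---|---|---|
| Suburban | 4.88 | 0.43 | 20.9 | 1.7° | 2.82 | 69° | 6.0 |
| Urban | 9.61 | 0.16 | 19.0 | 5.3° | 0.95 | 38° | 3.1 |
| Dense urban | 12.08 | 0.11 | 21.4 | 8.0° | 0.74 | 28° | 1.7 |
| High-rise | 27.23 | 0.08 | 31.7 | 31.7° | 0.79 | 7° | 1.0 |

### C. Problem Formulation

The UAV flies from position $0$ to position $L$ and never moves backward. GN $g_i$ has location $l_i$, upload time $\tau_i>0$, size $k_i$ and radius function $r_i$, with $l_1<\dots<l_n$.

A *schedule* chooses a speed function $v(t)$ and serves the GNs one at a time in index order. It serves $g_i$ at one altitude $h_i\in[H_{\min},\min(H_{\max},k_i)]$, for a time interval of length at least $\tau_i$, while staying within horizontal distance $r_i(h_i)$ of $l_i$. Its energy is
$$\int p(v(t))\,dt+\eta\,\mathrm{TV}(h),\qquad \mathrm{TV}(h)=\sum_{i\ge2}|h_i-h_{i-1}|.$$

*Definition 2 (UASS-GTS problem):* Fix $R$, $p$, $\eta$ and $H_{\min}$. Given rational $L$, $H_{\max}$, $\bar E$ and $(l_i,\tau_i,k_i)_{i\le n}$, decide whether some schedule has energy at most $\bar E$. In the *grid* version, the input also contains $\delta$, with $K=(H_{\max}-H_{\min})/\delta$ an integer. Every altitude must then be $H_{\min}+z\delta$ for a *level* $z\in\{0,\dots,K\}$.

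As in [1], there is no limit on the climb rate. That paper asks for positive progress during each upload and positive time for each altitude change. The schedules we construct meet these conditions after an arbitrarily small perturbation, and our reductions have positive gaps, so the distinction does not matter.

*Lemma 2:* Suppose that each $g_i$ is served over a prescribed stretch of length $d_i$, and that the stretches occur in order. The minimum of $\int p(v)\,dt$ is $e^*L+\sum_i\tau_i\,q(d_i/\tau_i)$.

*Proof:* We have $\int p(v)\,dt=e^*L+\int(p(v)-e^*v)\,dt$, and $p(v)-e^*v\ge q(v)\ge0$. During the first $\tau_i$ time units of serving $g_i$, the mean speed is at most $d_i/\tau_i$. Jensen's inequality and the monotonicity of $q$ give the lower bound. It is attained by flying at $\min(v^*,d_i/\tau_i)$ while serving $g_i$, and at $v^*$ otherwise. □

## IV. Basic Construction

Write $H=H_{\min}$ and $x^+=\max(x,0)$. We work in an altitude *band* $[H,H+w]$, where $w$ is sufficiently small. Constants in the $O(\cdot)$ error terms depend only on the fixed model.

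Fix $\lambda=-q'(v^*/2)$. Fix $\mu\in(0,\lambda/2]$ so small that $\mu\sup R'\le\eta$ and that each number in $[\lambda-\mu,\lambda+\mu]$ equals $-q'(v)$ for some $v\in(v^*/4,3v^*/4)$.

Let $\xi_0=\sup\{\xi:R'(\xi)>0\}$. By analyticity, we can fix rational $\xi_-<\xi_0<\xi_+$ such that
$$R'>0\text{ on }[\xi_-,\xi_0),\qquad R'<0\text{ on }(\xi_0,\xi_+],\qquad R'\le\frac{\eta}{2\lambda}\text{ on }[\xi_-,1).\tag{1}$$
Finally, fix a rational $\sigma>0$ with $R'(\xi_-)>\sigma$ and $R'(\xi_+)<-2\sigma$.

### A. Stations and Prices

An instance is built from $J$ *stations* and from *prices* $\lambda_0,\dots,\lambda_J\in[\lambda-\mu,\lambda+\mu]$. Let $\ell=\lceil w^{-3}\rceil$, $X_j=j\ell$ and $L=X_{J+1}$. Station $j$ is at $X_j$ for $1\le j\le J$. There are two kinds of GN.

*1) Bulk GNs:* For $0\le j\le J$, bulk GN $j$ lies midway between $X_j$ and $X_{j+1}$. Its upload time is $\ell/v_j$, where $-q'(v_j)=\lambda_j$. Its size is a large constant times $\ell$, so that its radius exceeds $\ell$ throughout the band. This is possible because $R(0)>0$.

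*2) Probes:* Each station has one to three probes, each with upload time $1/\ell$. A probe has a side (left or right), a *type* $\xi$ in a fixed compact subset of $(0,1)$, a *reference altitude* $\hat h$ in the band, and an *offset* $o=O(w)$. Its size is $\hat h/\xi$. A left probe is located at $X_j+o-r(\hat h)$, and a right probe at $X_j-o+r(\hat h)$.

At altitude $h$, the range of a probe extends past $X_j$ by the signed distance $\rho(h)=o+r(h)-r(\hat h)$, called its *reach*. In the band, Taylor's theorem gives
$$\rho(h)=o+R'(\xi)(h-\hat h)+\kappa(\xi)(h-\hat h)^2+O(w^3),\qquad \kappa(\xi)=\frac{\xi R''(\xi)}{2H}.\tag{2}$$

A probe is *rising* if $R'(\xi)>0$ and *falling* if $R'(\xi)<0$. All slopes that we use are bounded away from zero, so every reach is monotone in the band. A probe *of slope* $s\in[-2\sigma,\sigma]$ has a type $\xi\in[\xi_-,\xi_+]$ with $R'(\xi)=s$.

Let $A_j$ and $B_j$ be the least reach among the left and right probes of station $j$, respectively, with $\min\emptyset=\infty$. We require a left probe if $\lambda_{j-1}>\lambda_j$ and a right probe if $\lambda_{j-1}<\lambda_j$. With $0\cdot\infty=0$, define
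$$G_j=\min(\lambda_{j-1},\lambda_j)\,(-A_j-B_j)^+-(\lambda_{j-1}-\lambda_j)^+A_j-(\lambda_j-\lambda_{j-1})^+B_j.\tag{3}$$
For the vector $h$ of probe altitudes, in location order, put
$$\Phi(h)=\eta\,\mathrm{TV}(h)+\sum_{j=1}^JG_j,\qquad E_0=e^*L+\sum_{j=0}^J\frac{\ell}{v_j}q(v_j).$$

*Lemma 3:* Every schedule with probe altitudes $h$, inside the band or not, has energy at least $E_0+\Phi(h)$. If $h$ lies in the band, some schedule that uses only altitudes occurring in $h$ has energy $E_0+\Phi(h)+O(Jw^3)$.

*Proof:* Let bulk GN $j$ be served from $X_j+u'_j$ to $X_{j+1}+u_{j+1}$. Then $u'_0\ge0$ and $u_{J+1}\le0$. The probes of station $j$ are served between bulk GNs $j-1$ and $j$. Hence
$$u_j\le u'_j,\qquad u_j\le A_j,\qquad u'_j\ge-B_j.\tag{4}$$
By convexity of $q$, the term of bulk GN $j$ in Lemma 2 is at least
$$\frac{\ell}{v_j}q(v_j)-\lambda_j(u_{j+1}-u'_j).\tag{5}$$
The terms of the probes are nonnegative, and omitting the bulk altitudes does not increase the total variation. So the energy is at least
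$$E_0+\eta\,\mathrm{TV}(h)+\sum_{j=1}^J(\lambda_ju'_j-\lambda_{j-1}u_j).$$
If $\lambda_{j-1}\ge\lambda_j$, the $j$th summand equals $\lambda_j(u'_j-u_j)-(\lambda_{j-1}-\lambda_j)u_j$, which is at least $G_j$ by (4). The other case is symmetric.

For the converse, take $u'_0=u_{J+1}=0$. If $\lambda_{j-1}\ge\lambda_j$ and $A_j$ is finite, take $u_j=A_j$ and $u'_j=\max(A_j,-B_j)$. Otherwise take $u'_j=-B_j$ and $u_j=\min(A_j,-B_j)$. These values attain $G_j$ and are $O(w)$.

Serve the left probes while hovering at $X_j+u_j$, and the right probes at $X_j+u'_j$. These points are in range by (4), since the probe radii are bounded below by a constant. Serve each bulk GN at the altitude of an adjacent probe. Each probe adds $q(0)/\ell=O(w^3)$, and (5) is exact up to $O(w^2/\ell)$. □

A *run* is a maximal sequence of consecutive probes that are all rising or all falling.

*Lemma 4:* For every $h$ in the band there is an $h'$ with $\Phi(h')\le\Phi(h)$ that is constant on each run and uses only altitudes occurring in $h$.

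*Proof:* Give each rising run its highest altitude and each falling run its lowest. No reach decreases, so no $G_j$ increases. Apart from repetitions, the new sequence is a subsequence of the old one, so its total variation is no larger. □

### B. Three Gadgets

*1) Bias:* A bias of weight $W$ has $I=2\lceil W/(2\mu)\rceil$ stations with one probe each. The probes have offset $0$ and a common type and reference altitude. The stations alternate between a right probe, where the price rises by $W/I$, and a left probe, where it falls by $W/I$. A bias starts and ends at the same price, either $\lambda$ or $\lambda-\mu$. At a common altitude $h$, it contributes $-W\rho(h)$ to $\sum G_j$.

*2) Link:* A link is one station with a left probe and a right probe, and with price $\lambda$ on both sides. If the reaches are $\rho_1$ and $\rho_2$, it contributes $\lambda(-\rho_1-\rho_2)^+$.

*3) Fold:* A fold is one station where the price falls from $\lambda$ to $\lambda-\mu$. It has a rising left probe, a falling left probe and a falling right probe, all with types in $[\xi_-,\xi_+]$. They occur in this order, because the rising probe has the smaller type and hence the larger radius. The two falling probes have the same type, reference altitude and offset.

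Let the rising probe have reach $\rho_1$, and let both falling probes have reach $\rho_2$. By (3), the fold contributes $-\mu\rho_1+\Pi$, where
$$\Pi=\mu(\rho_1-\rho_2)^++(\lambda-\mu)\bigl(-\min(\rho_1,\rho_2)-\rho_2\bigr)^+.$$
Since $\lambda-\mu\ge\mu$, we have
$$\Pi\ge\mu(|\rho_1|-\rho_2)^+,\qquad\text{and}\qquad\Pi=0\ \text{ if }|\rho_1|\le\rho_2.\tag{6}$$
A *reversed fold* is the mirror image. Its price rises from $\lambda-\mu$ to $\lambda$, its rising probe comes last, and its contribution is the same.

### C. Precision

We describe the instances with real parameters and round them as follows. Each type other than $\xi_p$ is specified by an equation $R'(\xi)=t$ or $\kappa(\xi)/R'(\xi)=t$. The left side is Lipschitz on a fixed compact interval, and its values at the two ends lie on opposite sides of $t$. Bisection therefore gives a rational type that solves the equation to within $w^3$.

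In the same way we find rational speeds $v_j$ whose prices are correct to within $w^3$, using equal speeds for equal prices. We also round the locations to within $w^3$. With $E_0$ computed from the rounded speeds, Lemma 3 still applies, and $\Phi$ changes by $O(Jw^3)$ on the band. This is absorbed in the error terms below. Each number has $O(\log(J/w))$ bits and is computed in time polynomial in that length.

## V. Lower Bounds for Continuous Altitudes

Throughout this section the profile is flared. We reduce from Partition, which is NP-hard [17]. Given positive integers $c_1,\dots,c_N$ with sum $S$, it asks whether $\sum_j\epsilon_jc_j=0$ for some signs $\epsilon_j\in\{\pm1\}$.

### A. The Folding Problem

Consider real variables $x_0,\dots,x_N$ and $y_1,\dots,y_N$, subject to
$$x_{j-1}\ge|y_j+c_j|,\qquad x_j\ge|y_j-c_j|\qquad(1\le j\le N).\tag{7}$$
The objective is
$$Q(x,y)=\sum_{j=0}^Nx_j^2-\sum_{j=1}^N(y_j^2+c_j^2).$$

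*Lemma 5:* If a partition exists, then (7) has an integer solution with $Q=0$, $0\le x_j\le2S$ and $|y_j|\le2S$. Otherwise every real solution has $Q\ge1/(N+1)$.

*Proof:* We have
$$2Q=x_0^2+x_N^2+\sum_{j=1}^N\Bigl[x_{j-1}^2-(y_j+c_j)^2+x_j^2-(y_j-c_j)^2\Bigr].\tag{8}$$
For given signs, let $t_j=2\sum_{i\le j}\epsilon_ic_i$. If $t_N=0$, take $x_j=|t_j|$ and $y_j=-\epsilon_jt_{j-1}-c_j$. Then $y_j-c_j=-\epsilon_jt_j$, so all of (7) holds with equality and $Q=0$.

Now take any solution of (7). Let $e_j=x_{j-1}-|y_j+c_j|$ and $e'_j=x_j-|y_j-c_j|$ be its slacks, and let $\Sigma_j=x_0+\sum_{i\le j}(e_i+e'_i)$. We choose signs inductively so that $\bigl|x_j-|t_j|\bigr|\le\Sigma_j$. This holds for $j=0$.

If it holds for $j-1$, then for a suitable $\epsilon_j$, the number $y_j+c_j$ is within $\Sigma_{j-1}+e_j$ of $-\epsilon_jt_{j-1}$. So $y_j-c_j$ is within the same distance of $-\epsilon_jt_j$, which proves the claim for $j$.

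If no partition exists, then $2\le|t_N|\le x_N+\Sigma_N$. Since $x^2-t^2\ge(x-|t|)^2$ for $x\ge|t|$, equation (8) and the Cauchy–Schwarz inequality give
$$2Q\ge x_0^2+x_N^2+\sum_j(e_j^2+e_j'^2)\ge\frac{4}{2N+2}.\qquad\square$$

### B. Realization in a Narrow Band

Each $y_j$ will be represented by a rising run, called a *peak*, and each $x_j$ by a falling run, called a *valley*. We first choose constants so that the linear terms cancel and the quadratic terms reproduce $Q$.

For an integer $M\ge1$, let $\xi_U\in[\xi_-,\xi_0)$ be a type of slope $\sigma/M$, and put
$$W_p=\frac{2\eta-2\mu\sigma/M}{R'(\xi_p)},\qquad C=W_p\,\kappa(\xi_p)+2\mu\,\kappa(\xi_U).\tag{9}$$
Since the profile is flared, we can decrease $\mu$ so that $W_p\ge\eta/R'(\xi_p)$ and $C\ge\eta\kappa(\xi_p)/R'(\xi_p)>0$ for every $M$.

On $(\xi_0,\xi_+]$ we have $\kappa/R'=(\xi/2H)(\ln|R'|)'$. This continuous function is unbounded above, because $\ln|R'|\to-\infty$ as $\xi\downarrow\xi_0$. So it takes every sufficiently large value. Fix $M$ so large that for both $F\in\{\eta,2\eta\}$ we have $CM^2/F>\kappa(\xi_+)/R'(\xi_+)$. Then there are types $\xi_F\in(\xi_0,\xi_+)$ with
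$$\kappa(\xi_F)/R'(\xi_F)=CM^2/F.\tag{10}$$

Given a Partition instance, set
$$K=(4M+2)S+1,\qquad\delta=\frac1{C_0N^2K^3},\qquad w=K\delta,$$
where $C_0$ is a large integer constant. Falling probes have reference altitude $\hat h_V=H+2S\delta$, and rising probes have $\hat h_P=\hat h_V+2MS\delta$.

Let $F_0=F_N=\eta$, and let $F_j=2\eta$ otherwise. *Valley bias $j$* has type $\xi_{F_j}$ and weight $F_j/|R'(\xi_{F_j})|$. The instance starts at price $\lambda-\mu$ with valley bias $0$. For $j=1,\dots,N$, it continues with:

1) a reversed fold, whose rising probe has type $\xi_U$ and offset $\sigma\delta c_j$;
2) a bias of type $\xi_p$ and weight $W_p$;
3) a fold, whose rising probe has type $\xi_U$ and offset $-\sigma\delta c_j$;
4) valley bias $j$.

The falling probes of all folds have slope $-\sigma$ and offset $\Lambda w^2$, where $\Lambda$ is a large constant chosen before $C_0$. There are $n=O(N)$ GNs.

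*Lemma 6:* One can compute a rational $\bar E$ in polynomial time with the following properties. If a partition exists, some schedule on levels $0,\dots,K-1$ has energy at most $\bar E-\Omega(\delta^2/N)$. Otherwise $E_0+\Phi(h)\ge\bar E+\Omega(\delta^2/N)$ for every real $h$ in the band.

*Proof:* By Lemma 4, it suffices to consider altitudes that are constant on runs. The runs are valley $0$, peak $1$, valley $1$, and so on up to valley $N$. Write the altitude of valley $j$ as $\hat h_V-\delta x_j$, and that of peak $j$ as $\hat h_P+M\delta y_j$. All $x_j$ and $y_j$ are $O(K)$. We list the terms of $\Phi$.

The altitude changes cost at least
$$4\eta NMS\delta+2\eta M\delta\sum_jy_j+\delta\sum_jF_jx_j,$$
with equality when no peak is below an adjacent valley.

By (2) and (9), the bias of peak $j$ and the terms $-\mu\rho_1$ of its two folds add up to
$$-2\eta M\delta y_j-CM^2\delta^2y_j^2+O(w^3),$$
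since the two offsets cancel. By (2) and (10), valley bias $j$ contributes
$$-F_j\delta x_j+CM^2\delta^2x_j^2+O(w^3).$$

All linear terms cancel. With $\Phi_0=4\eta NMS\delta+CM^2\delta^2\sum_jc_j^2$, we obtain
$$\Phi\ge\Phi_0+CM^2\delta^2Q(x,y)+\sum_{\text{folds}}\Pi-O(Nw^3).\tag{11}$$
This is an equality up to $O(Nw^3)$ when no peak is below an adjacent valley.

Each fold corresponds to one constraint $x\ge|y\pm c|$ of (7). Its reaches are
$$\rho_1=\sigma\delta(y\pm c)+O(w^2),\qquad\rho_2=\sigma\delta x+\Lambda w^2+O(w^2),$$
where the two error terms do not depend on $\Lambda$. For large $\Lambda$, (6) shows that $\Pi=0$ whenever the constraint holds.

Suppose that a partition exists. The solution from Lemma 5 puts the valleys on levels in $[0,2S]$ and the peaks on levels in $[2S,K-1]$. By (11) and Lemma 3, it gives a schedule of energy $E_0+\Phi_0+O(Nw^3)$.

Suppose that no partition exists. Let $\nu_j\ge0$ be the least increase of $x_j$ that satisfies its constraints in (7). By (6), the folds adjacent to valley $j$ have total penalty at least $(\mu\sigma\delta\nu_j-O(w^2))^+$. Increasing $x_j$ by $\nu_j=O(K)$ changes $\delta^2Q$ by $O(w\delta\nu_j)$. Lemma 5 and (11) therefore give
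$$\Phi\ge\Phi_0+\frac{CM^2\delta^2}{N+1}+\sum_j\Bigl[(\mu\sigma\delta\nu_j-C_1w^2)^+-C_2w\delta\nu_j\Bigr]-O(Nw^3)$$
for constants $C_1,C_2$. For small $w$, the factor $C_2w/(\mu\sigma)$ is at most $1$. Multiplying the positive part by this factor shows that each bracket is at least $-O(w^3)$.

Finally, $Nw^3=\delta^2/(C_0N)$. For large $C_0$, any rational $\bar E$ within $w^3$ of $E_0+\Phi_0+CM^2\delta^2/(2N+2)$ has both properties. □

### C. Hardness of the General Problem

*Theorem 1:* For every flared profile and every fixed $H_{\max}>H_{\min}$, UASS-GTS is NP-hard. In particular, it is NP-hard in each environment of Table II with the values of $p$, $\eta$, $H_{\min}$ and $H_{\max}$ used in [1].

*Proof:* It remains to confine the UAV to the band. Take $C_0$ so large that $H+w<H_{\max}$, and let $H'=H+w-\delta/2$.

A *cap* is a station with equal prices on both sides and a single GN, located at the station itself, with size $H'$ and upload time $1/\ell$. Insert a cap between every two consecutive stations and at both ends, and recompute $E_0$ and $\bar E$.

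In the proof of Lemma 3, a cap contributes $\lambda_j(u'_j-u_j)\ge0$, and hovering above it attains $0$. So Lemma 3 still holds, with the cap altitudes included in $\mathrm{TV}$ and restricted to at most $H'$. If a partition exists, the schedule of Lemma 6 stays below $H'$. Serving each cap at the altitude of an adjacent probe adds only $O(Nw^3)$, so the energy remains below $\bar E$.

Conversely, take any schedule and lower every probe altitude above $H'$ to $H'$. Let $t_j$ be the largest decrease at station $j$. Every original station lies between two caps, so $\eta\,\mathrm{TV}$ falls by at least $2\eta\sum_jt_j$. We bound the increase of each $G_j$.

- At a bias station, the reach falls by at most $t_j\sup R'$. So $G_j$ rises by at most $\mu t_j\sup R'\le\eta t_j$.
- At a fold, all types are at least $\xi_-$ and all reference altitudes are below $H'$. By (1), each reach falls by at most $\eta t_j/(2\lambda)$. By (3), $G_j$ rises by at most $\eta t_j$.

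The spare factor of two covers the rounding of prices. Thus $\Phi$ does not increase. The probes are now in the band, and omitting the cap altitudes does not increase $\mathrm{TV}$. If no partition exists, Lemma 6 shows that the energy exceeds $\bar E$. □

The gap has polynomially many bits. So unless P = NP, the optimal energy cannot be computed to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

*Theorem 2:* Assume SETH, fix a flared profile, and let $\varepsilon>0$. No algorithm that runs in time $K^{1-\varepsilon}$ times a polynomial in the input length can distinguish the following two cases for grid instances:

1) some grid schedule has energy less than $\bar E$;
2) every schedule, on or off the grid, has energy greater than $\bar E$.

*Proof:* Take a Subset Sum instance with $N$ items and target $t$, and discard the items above $t$. Let $S'$ be the remaining total, and add the item $|S'-2t|$ if it is nonzero. This gives an equivalent Partition instance with $S=O(Nt)$.

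Apply Lemmas 3 and 6 with $H_{\max}=H+w$. Then $K=O(Nt)$, and the input length is polynomial in $N$ and $\log t$. The algorithm would solve Subset Sum in time $t^{1-\varepsilon/2}N^{O(1)}$, where we may assume $\varepsilon<1$. This contradicts Fact 1. □

*Remarks:* First, Theorem 2 applies to any method, adaptive or not, that always returns altitudes at least as good as the grid optimum. Evaluating $E_0+\Phi$ on its output would distinguish the two cases on our instances. Second, the reduction depends on non-convexity. If $R$ is concave, Lemma 2 makes the continuous problem a convex program in the altitudes and the endpoints of the service stretches.

## VI. Lower Bound for Discretized Altitudes

We now prove a bound in both $n$ and $K$. It holds for every profile, including concave ones such as $R(\xi)=(1-\xi)(1+3\xi)$.

### A. The Filter Problem

A *filter* is a pair of integers $(m,b)$ with $m\ge2$ and $0\le b<m$. It *forbids* the integers congruent to $b$ modulo $m$. Let $\pi(x)=x+1$ if $x$ is forbidden, and $\pi(x)=x$ otherwise. Then $\pi(x)$ is never forbidden. For a list of $f$ filters, the *cost* of an integer sequence $x_0,\dots,x_f$ is
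$$\sum_{t=1}^f\Bigl(\pi_t(x_{t-1})-x_{t-1}+|\pi_t(x_{t-1})-x_t|\Bigr).\tag{12}$$

*Lemma 7:* Fix $k$. Consider a $k$-CNF formula whose $V$ variables are split into two parts of sizes $V_1$ and $V_2$, with $V_2$ sufficiently large, and let $N=2^{V_1}$. In time $NV^{O(1)}$, one can construct a list of more than $N$ filters with moduli $V^{O(1)}$, and an integer $D\le2^{V_2+o(V_2)}$, with the following properties.

- If the formula is satisfiable, some sequence in $\{0,\dots,D-1\}$ costs at most $2N-2$.
- Otherwise, every integer sequence costs at least $2N$.

*Proof:* Split the second part into $\lceil V_2/s\rceil$ blocks of at most $s=\lceil2\log_2V_2\rceil$ variables. Assign distinct primes $p_i\in[2^s,2^{s+1}]$ to the blocks. There are enough of them by the prime number theorem. Put $D=2\prod_ip_i\le2^{V_2+o(V_2)}$.

Every integer $X$ encodes an assignment of the second part, in which block $i$ receives the lowest bits of $X\bmod p_i$. By the Chinese remainder theorem, every assignment is encoded by some $X\in[0,D/2)$. Whether this assignment satisfies a clause $Z$ depends only on $X$ modulo $m_Z$, the product of the at most $k$ primes of the blocks that $Z$ meets. The empty product is $1$.

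The list has one *round* for each assignment $\alpha$ of the first part. A round begins with the *parity filter* $(2,1)$. It then has the filter $(2m_Z,2b)$ for each clause $Z$ not satisfied by $\alpha$ and each residue $b$ modulo $m_Z$ that does not satisfy $Z$. One more parity filter ends the list. Thus round $\alpha$ forbids $2X$ exactly when $(\alpha,X)$ falsifies the formula.

Suppose that $(\alpha,X)$ is satisfying, with $0\le X<D/2$. Take $x_{t-1}=2X$ if filter $t$ is a parity filter or belongs to round $\alpha$, and $x_{t-1}=2X+1$ otherwise. Put $x_f=2X$. No $x_{t-1}$ is forbidden by filter $t$. Round $\alpha$ costs nothing, and every other round costs at most $2$.

Suppose that the formula is unsatisfiable, and let $y_t=\pi_t(x_{t-1})$. By the triangle inequality, (12) is at least $\sum_t|y_{t+1}-y_t|$. Each round starts with an even value of $y$, which a later filter of that round forbids. So $y$ moves during the round, and it is even again at the next parity filter. Its total movement in between is positive and even, and hence at least $2$. □

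### B. Realization on the Grid

Let $\bar m$ be the largest modulus in the list. Set
$$K=3D,\qquad\delta=\frac1{C_0f\bar mK^2},\qquad w=K\delta,\qquad\eta_0=\min\Bigl(\frac\eta2,\frac{\lambda\sigma}{4\bar m}\Bigr),$$
and $H_{\max}=H+w$. The price between gadgets is $\lambda$, and all reference altitudes are $H$.

Consider an inequality $z'\ge\alpha z+\beta$ between levels, with $\alpha\in[1/2,2]$ and $\beta=O(K)$. Its *link* has a falling probe of slope $-\alpha\sigma$ and offset $-\sigma\delta\beta$ at level $z$, and a rising probe of slope $\sigma$ and offset $0$ at level $z'$. Either probe may come first. By (2), the link contributes
$$\lambda\sigma\delta\,(\alpha z+\beta-z')^++O(w^2).\tag{13}$$

Each filter $(m,b)$ becomes the following six gadgets. Their runs have levels $x,z_1,z_2,z_3,x'$ and are alternately falling and rising.

1) A bias of slope $-\sigma$ and weight $(\eta-\eta_0)/\sigma$, at level $x$.
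2) The link for $z_1-D\ge\bigl((m-1)(x-1)+b\bigr)/m$, falling probe first.
3) The link for $z_3-2D\ge\bigl(m(z_2-D)+1-b\bigr)/(m-1)$, falling probe first.
4) A bias of slope $\sigma$ and weight $2(\eta-\eta_0)/\sigma$, at level $z_3$.
5) The link for $z_3-2D\ge x'$, rising probe first.
6) A bias of slope $-\sigma$ and weight $(\eta-\eta_0)/\sigma$, at level $x'$.

Including the altitude changes, these gadgets contribute $\delta\Gamma+O(w^2)$ to $\Phi$, where
$$\Gamma=\eta\bigl(|z_1-x|+|z_2-z_1|+|z_3-z_2|+|z_3-x'|\bigr)-(\eta-\eta_0)(2z_3-x-x')+\lambda\sigma U$$
and $U$ is the sum of the three positive parts in (13).

*Lemma 8:* For all integer levels,
$$\Gamma\ge\eta_0\bigl(4D+\pi(x)-x+|\pi(x)-x'|\bigr).$$
If $x,x'\in\{0,\dots,D-1\}$, equality holds for some $z_1,z_2,z_3\in\{0,\dots,K\}$.

*Proof:* Define
$$\varphi_1(x)=\Bigl\lceil\frac{(m-1)(x-1)+b}{m}\Bigr\rceil,\qquad\varphi_2(z)=\Bigl\lceil\frac{mz+1-b}{m-1}\Bigr\rceil.$$
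Write $x=b+mi+j$ with $1\le j\le m$. Substitution gives $\varphi_1(x)=x-i-1$ and
$$\varphi_2(\varphi_1(x))=x-1+\lceil j/(m-1)\rceil=\pi(x).$$
Also $0\le\varphi_2(z+1)-\varphi_2(z)\le2$. Put
$$d_0=(z_1-z_2)^+,\qquad d_1=(D+\varphi_1(x)-z_1)^+,$$
$$d_2=(2D+\varphi_2(z_2-D)-z_3)^+,\qquad d_3=(2D+x'-z_3)^+,$$
and let $d$ be their sum.

The right side of each link inequality has denominator at most $m$. So when $d_i\ge1$, the $i$th link inequality is violated by at least $d_i-1+1/m\ge d_i/m$. Hence $U\ge(d_1+d_2+d_3)/m$. The four absolute values in $\Gamma$ add up to at least $2z_3-x-x'+2d_0$. By the choice of $\eta_0$,
$$\Gamma\ge\eta_0(2z_3-x-x'+4d).$$

Now $z_2-D\ge\varphi_1(x)-d_0-d_1$, and therefore $z_3-2D\ge\pi(x)-2d$. We also have $z_3-2D\ge x'-d$. Thus $2z_3+4d\ge4D+2\max(\pi(x),x')$, which gives the inequality.

If $0\le x<D$, then $0\le\varphi_1(x)\le x$. Take $z_1=z_2=D+\varphi_1(x)$ and $z_3=2D+\max(\pi(x),x')$. Then $U=0$, $x\le z_1\le z_3\le K$ and $x'\le z_3$, so equality holds. □

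*Theorem 3:* For every profile, grid UASS-GTS is NP-hard. Under SETH, for every $\gamma,\varepsilon>0$, it cannot be solved in time $O(n^{1+\gamma-\varepsilon})$ on instances with $K\le n^\gamma$ whose numbers have $O(\log n)$ bits.

*Proof:* Concatenate the gadgets for the list of Lemma 7. This gives $n=\Theta(f)$ GNs. The last run of each filter merges with the first run of the next. By Lemma 4, we may therefore assume that the level $x'$ of each filter equals the level $x$ of the next.

By Lemmas 3, 7 and 8, a satisfiable formula gives a grid schedule of energy at most
$$E_0+\eta_0\delta(4Df+2N-2)+O(fw^2).$$
For an unsatisfiable formula, every grid schedule has energy at least
$$E_0+\eta_0\delta(4Df+2N)-O(fw^2).$$
We have $fw^2=\delta/(C_0\bar m)$ and $\eta_0=\Omega(1/\bar m)$. So for large $C_0$, a rational threshold close to $E_0+\eta_0\delta(4Df+2N-1)$ separates the two cases. Taking $k=3$ and $V_1=0$ proves NP-hardness.

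For the second claim, assume without loss of generality that $\varepsilon<\gamma$. Choose a rational $\vartheta$ with
$$\frac1{1+\gamma}<\vartheta<\frac1{1+\gamma-\varepsilon},$$
and let $V_1=\lceil\vartheta V\rceil$. Then $2^{\vartheta V}\le n\le2^{\vartheta V}V^{O(1)}$ and $K\le2^{(1-\vartheta)V+o(V)}$. Since $1-\vartheta<\gamma\vartheta$, we have $K\le n^\gamma$ for large $V$, and all numbers have $O(\log n)$ bits.

The assumed algorithm would decide $k$-SAT in time $2^{\vartheta(1+\gamma-\varepsilon)V}V^{O(1)}$, including the reduction. The constant $\vartheta(1+\gamma-\varepsilon)$ is less than $1$ and does not depend on $k$. This contradicts SETH. □

## VII. Limitations and Future Research Directions

*Limitations:* These are worst-case bounds for exact and high-precision optimization. The instances have very unequal upload times and very small energy gaps, and Theorems 2 and 3 use a narrow altitude range. The results do not rule out fast approximation, or good performance of coarse-to-fine search on typical deployments. They do not contradict a pseudo-polynomial running time such as the one stated in [1], and we do not claim that its exponent of $n$ is necessary.

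*Future Research Directions:* Theorem 1 uses non-convexity where the balloon widens. It does not cover profiles that fail to be concave only where they narrow. It would also be useful to know whether the problem stays hard when upload times and balloon sizes vary by only a constant factor.

## VIII. Conclusion

This paper proves lower bounds for joint UAV altitude and speed scheduling along a line. Although speed scheduling alone is easy, the continuous joint problem is NP-hard with the standard channel model and the measured power curve of [1]. Under SETH, exact optimization on a grid of $K$ steps needs $(nK)^{1-o(1)}$ time. For flared profiles, leaving the grid does not lower the exponent of $K$ either. Under that hypothesis, a polynomial improvement in the dependence on $K$ requires either giving up the grid optimum or restricting the instances.

## References

[1] J. Huang, F. Shan, J. Luo, R. Xiong, and W. Wu, "ASSUME: An optimal algorithm to minimize UAV energy by altitude and speed scheduling," *IEEE Trans. Mobile Comput.*, 2025, doi: 10.1109/TMC.2025.3581929.

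[2] A. Al-Hourani, S. Kandeepan, and S. Lardner, "Optimal LAP altitude for maximum coverage," *IEEE Wireless Commun. Lett.*, vol. 3, no. 6, pp. 569–572, 2014.

[3] F. Shan, J. Luo, R. Xiong, W. Wu, and J. Li, "Looking before crossing: An optimal algorithm to minimize UAV energy by speed scheduling with a practical flight energy model," in *Proc. IEEE INFOCOM*, 2020.

[4] M. A. Zafer and E. Modiano, "A calculus approach to energy-efficient data transmission with quality-of-service constraints," *IEEE/ACM Trans. Netw.*, vol. 17, no. 3, pp. 898–911, 2009.

[5] Y. Zeng, J. Xu, and R. Zhang, "Energy minimization for wireless communication with rotary-wing UAV," *IEEE Trans. Wireless Commun.*, vol. 18, no. 4, pp. 2329–2345, 2019.

[6] M. Dror, A. Efrat, A. Lubiw, and J. S. B. Mitchell, "Touring a sequence of polygons," in *Proc. ACM STOC*, 2003.

[7] A. Del Pia and A. Khajavirad, "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595, 2026.

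[8] J. Hopcroft, D. Joseph, and S. Whitesides, "On the movement of robot arms in 2-dimensional bounded regions," *SIAM J. Comput.*, vol. 14, no. 2, 1985.

[9] S. Sahni, "Computationally related problems," *SIAM J. Comput.*, vol. 3, no. 4, 1974.

[10] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, 2001.

[11] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path," in *Proc. ACM-SIAM SODA*, 2019, arXiv:1704.04546.

[12] J. C. Lagarias, "The computational complexity of simultaneous Diophantine approximation problems," *SIAM J. Comput.*, vol. 14, no. 1, 1985.

[13] M. Briański, A. Lassota, K. Pekárková, M. Pilipczuk, and J. Reuter, "On integer programs that look like paths," arXiv:2510.22430, 2025.

[14] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. ACM STOC*, 1973.

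[15] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theor. Comput. Sci.*, vol. 348, 2005.

[16] R. I. Bor-Yaliniz, A. El-Keyi, and H. Yanikomeroglu, "Efficient 3-D placement of an aerial base station in next generation cellular networks," in *Proc. IEEE ICC*, 2016.

[17] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
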